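# NONOSCILLATING EMPIRICAL DISTRIBUTIONS AND A STRONG LAW FOR M-ESTIMATORS WITHOUT UNIQUENESS

Claude

*Autonomous unpublished manuscript*

Give the $i$th term of an i.i.d. sequence a fixed weight $a_i>0$, where the weights are nonincreasing and have infinite sum. Consider any class of criteria with a finite uniform entropy integral and a square-integrable envelope. If $\sum a_i^2<\infty$, the maximizers of the weighted empirical criterion converge almost surely, in $L^1$, to a single optimum, however many optima there are. If $\sum a_i^2=\infty$ and the optimum is not unique, they diverge almost surely. With randomized weights and updates at doubling times, for classes bounded by 1 whose Rademacher averages are at most $\sqrt{dn}$, the expected number of oscillations of a given size over the whole sequence is $O(d)$, and this order is optimal. No consistent empirical distribution that is symmetric in the observations has the convergence property, even on a three-point space.

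*AMS subject classifications.* Primary 60F15; secondary 60B12, 62G20.

*Key words and phrases.* M-estimators, nonunique optima, weighted empirical distribution, random series, upcrossing inequality.

## 0. Introduction

The classical empirical distribution oscillates about its limit, and so the sample median of a fair coin never settles down. Feldman and Tucker (1966) gave convergent estimators of nonunique quantiles. Gilat and Hill (1992) repaired the empirical distribution itself: they found distribution-free rank weights under which all quantiles, and the mode of a law with atoms, converge almost surely. Their argument uses the order of the real line. The same oscillation affects Fréchet means, cluster centers, classifiers and other estimators defined by maximizing a sample average.

This paper asks whether one empirical distribution, built without knowledge of the law or of the criterion, can make such M-estimators converge. The candidate is

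$$G_n=\frac{a_1\delta_{X_1}+\cdots+a_n\delta_{X_n}}{a_1+\cdots+a_n},\qquad a_1\ge a_2\ge\cdots>0,\quad \sum a_i=\infty. \tag{1}$$

Suppose the class of criteria has a finite uniform entropy integral, a square-integrable envelope and more than one optimum. Then the maximizers under $G_n$ converge almost surely, as elements of $L^1$, if and only if $\sum a_i^2<\infty$ (Theorem 2.1). No convexity, smoothness or structure of the set of optima is assumed. The harmonic weights $a_i=1/i$ also work for every Glivenko–Cantelli class with rate $(\log n)^{-1-\gamma}$ for some $\gamma>0$ (Theorem 2.2). Unlike the upper quantile of Gilat and Hill, the limit is in general random.

There is also a quantitative version, in the spirit of Doob's upcrossing inequality. Multiply the weights $i^{-\alpha}$, $1/2<\alpha<1$, by suitable independent random factors, and recompute the maximizer whenever the sample size doubles. For any class bounded by 1 with Rademacher averages at most $\sqrt{dn}$, the expected number of oscillations of size $\eta$ in $L^2$ is then at most $C_\alpha d\,\eta^{-4\alpha}$ (Theorem 3.3). For a Vapnik–Chervonenkis class this bound is the same for every law.

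The weights in (1) depend on the order of arrival, and some such dependence is necessary. Already on three points, no consistent symmetric empirical distribution works for all bounded classes (Theorem 4.1). In particular, no choice of rank weights does.

The classical strong laws for M-estimators assume a unique optimum [Wald (1949), Pollard (1981)]. Without uniqueness, the usual conclusion is only that the estimator approaches the set of optima [e.g., Schötz (2020)]. Blanchard and Jaffe (2022) recover the whole set of Fréchet means from near-minimizers. Convergence to one point can be obtained by methods fitted to the problem, such as stochastic approximation in the convex case [Robbins and Siegmund (1971)]. Here the estimator is the ordinary global maximizer, and the weights do not refer to the problem. For finite classes, the convergence half of Theorem 2.1 follows from Lévy's (1931) theorem on atoms of random series. The same mechanism decides eventual leadership among finitely many growth processes [Khanin and Khanin (2001), Iyer (2024)]. The difficulty lies in infinite classes, where uncountably many ties must be excluded at once, although the observations may be discrete and the class need not satisfy a central limit theorem.

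Section 1 excludes these ties, and Section 2 derives the strong laws. Section 3 bounds the number of oscillations, and Section 4 treats symmetric empirical distributions.

In what follows $X_1,X_2,\dots$ are i.i.d. with law $P$ on a measurable space $\mathcal X$, and $P_n$ is their classical empirical distribution. Write $Qf=\int f\,dQ$, and $\|f\|_p$ for the norm in $L^p(P)$. A *class* is a nonempty set $\mathcal F$ of measurable real functions with a finite envelope $M\ge|f|$ such that $PM<\infty$. For measurability, $\mathcal F$ is assumed to have a countable subset such that each member of $\mathcal F$ is the pointwise limit of a sequence from that subset. For a functional $S$ on $\mathcal F$, put $\|S\|=\sup_{\mathcal F}|S(f)|$.

Let $\mu=\sup_{\mathcal F}Pf$. An *optimum* is an element $f$ of the $L^1(P)$-closure of $\mathcal F$ with $Pf=\mu$. A sequence $f_n\in\mathcal F$ is *maximizing* for functionals $S_n$ if $S_n(f_n)\ge\sup_{\mathcal F}S_n-o(1)$.

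The $\varepsilon_i$ are independent fair signs, independent of everything else, and

$$R(n)=\mathbb E\Big\|\sum_{i\le n}\varepsilon_i\delta_{X_i}\Big\|.$$

Call $\mathcal F$ a *Glivenko–Cantelli class* if it is totally bounded in $L^1(P)$ and $R(n)=o(n)$. The latter condition is equivalent to $\|P_n-P\|\to0$ a.s.

Two standard facts are used throughout [Ledoux and Talagrand (1991), Chapters 4 and 6]. *Symmetrization* says that $\mathbb E\|\sum(Y_i-\mathbb EY_i)\|\le2\mathbb E\|\sum\varepsilon_iY_i\|$ for independent $Y_i$. *Contraction* says that $\mathbb E\|\sum\xi_iv_i\|^q\le c^q\,\mathbb E\|\sum\varepsilon_iv_i\|^q$ for $q\ge1$, fixed $v_i$, and independent symmetric $\xi_i$ with $|\xi_i|\le c$. In particular,

$$\mathbb E\Big\|\sum_{i\in I}b_i(\delta_{X_i}-P)\Big\|\le2\max_{i\in I}|b_i|\,R(|I|). \tag{2}$$

## 1. Absence of ties in random series

The basic tool says that a convergent series of centered point masses singles out exactly one optimum.

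**THEOREM 1.1.** *Let $\mathcal F$ be a Glivenko–Cantelli class, and let $a_1\ge a_2\ge\cdots>0$ satisfy $\limsup a_{2m}/a_m>0$. Suppose that*

$$Z=\sum_{i=1}^\infty a_i(\delta_{X_i}-P)$$

*converges a.s. in $\|\cdot\|$. Then almost surely there is an optimum $f_\infty$ with the following property: whenever $t_n\to\infty$ and $\|S_n-t_nP-Z\|\to0$, every maximizing sequence for $S_n$ converges to $f_\infty$ in $L^1(P)$.*

PROOF. For nonempty $\mathcal A\subset\mathcal F$ let

$$u(\mathcal A)=\lim_{t\to\infty}\ \sup_{f\in\mathcal A}\{Z(f)+t(Pf-\mu)\}.$$

The limit exists by monotonicity. Since $\|Z\|<\infty$, it is finite if $\sup_{\mathcal A}Pf=\mu$ and equals $-\infty$ otherwise.

Fix $\eta>0$, and cover $\mathcal F$ by finitely many open balls of $(\mathcal F,\|\cdot\|_1)$ of radius $\eta$. The supremum over a ball may be taken over a fixed countable subset, so it is measurable. Let $\mathcal A,\mathcal B$ be two of these balls, with $\sup_{\mathcal A}Pf=\sup_{\mathcal B}Pf=\mu$ and with centers satisfying $\|f_0-g_0\|_1\ge12\eta$. The main step is to show that

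$$\mathbb P\big(u(\mathcal A)=u(\mathcal B)\big)=0. \tag{3}$$

For $f\in\mathcal A$ and $g\in\mathcal B$, both $Pf$ and $Pg$ lie in $[\mu-2\eta,\mu]$. Hence $P(f_0-g_0)^+\ge5\eta$. With $H=\{f_0>g_0\}$, this gives $P((f-g)1_H)\ge3\eta$. Put $p=P(H)>0$ and $Q=P(\cdot\mid H)$. Then

$$(Q-P)(f-g)\ge\eta\qquad\text{for all }f\in\mathcal A,\ g\in\mathcal B. \tag{4}$$

Let $R_Q$ be the analogue of $R$ for samples from $Q$. Averaging out the signs of the observations outside $H$ shows that $R(n)\ge\mathbb P(\mathrm{Bin}(n,p)\ge r)R_Q(r)$. Taking $n=\lceil2r/p\rceil$ gives $R_Q(r)=o(r)$.

Choose $\kappa>0$ such that $a_{2m}\ge\kappa a_m$ for infinitely many $m$. Fix integers $L,r\ge1$, and take such an $m\ge Lr$. Independently of the data, draw positions $i_1,\dots,i_{Lr}$ uniformly without replacement from $\{m+1,\dots,2m\}$, and draw independent $Y_1,\dots,Y_{Lr}$ from $Q$. For $0\le l\le L$, let $X^{(l)}$ be the data sequence with $X_{i_j}$ replaced by $Y_j$ for $j\le lr$. Let $\Delta_l$ be the value of $u(\mathcal A)-u(\mathcal B)$ at $X^{(l)}$.

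The law of $X^{(l)}$ has density

$$p^{-lr}\binom K{lr}\Big/\binom m{lr}$$

with respect to that of $X^{(0)}$, where $K$ counts the $i\in(m,2m]$ with $X_i\in H$. As $m\to\infty$, this density stays bounded and tends to 1 in probability. Therefore

$$\mathbb P(\Delta_l=0)\to\mathbb P(\Delta_0=0). \tag{5}$$

Passing from $X^{(l-1)}$ to $X^{(l)}$ adds to $Z$ the functional

$$\sum_{(l-1)r<j\le lr}a_{i_j}(\delta_{Y_j}-\delta_{X_{i_j}})=s_l(Q-P)+e_l,$$

where $s_l\ge\kappa ra_m$ is the sum of the $r$ weights involved. By (2), applied to $P$ and to $Q$ given the positions, $\mathbb E\|e_l\|\le2a_m(R(r)+R_Q(r))$. By (4),

$$\Delta_l-\Delta_{l-1}\ge\kappa ra_m\eta-2\|e_l\|.$$

Markov's inequality now gives

$$\mathbb P(\Delta_l\le\Delta_{l-1})\le\beta_r:=\frac{4(R(r)+R_Q(r))}{\kappa\eta r}.$$

A strictly increasing sequence vanishes at most once, so $\sum_{l=1}^L\mathbb P(\Delta_l=0)\le1+L^2\beta_r$. By (5), $\mathbb P(\Delta_0=0)\le1/L+L\beta_r$. Letting $r\to\infty$ and then $L\to\infty$ proves (3).

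Discard the null sets in (3) for all such pairs of balls and all $\eta=1,\frac12,\frac13,\dots$. Let $S_n,t_n$ be as in the statement, and let $f_n$ be maximizing. For every nonempty $\mathcal A\subset\mathcal F$,

$$\sup_{\mathcal A}S_n-t_n\mu\to u(\mathcal A).$$

So a ball that contains $f_n$ for infinitely many $n$ has $u(\mathcal A)=u(\mathcal F)>-\infty$. The centers of any two such balls are therefore within $12\eta$, and $\limsup_{n,n'\to\infty}\|f_n-f_{n'}\|_1\le14\eta$. Thus $f_n$ converges in $L^1(P)$.

The limit is an optimum, because $t_n(\mu-Pf_n)\le2\|Z\|+o(1)$. Interlacing two choices of $(S_n,t_n,f_n)$ shows that it does not depend on the choice. □

REMARK. Uniqueness of the maximizer is known for Gaussian processes [Kim and Pollard (1990)] and for nondegenerate criteria driven by an absolutely continuous random vector [Cox (2020)]. Caponnetto and Rakhlin (2006) used the Gaussian case to show that empirical near-minimizers over Donsker classes are close together with high probability. The proof above replaces Gaussian shifts by a counting argument along chains, as in the Littlewood–Offord problem [Erdős (1945)].

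## 2. A strong law for M-estimators

In this section the weights are as in (1), and

$$A_n=\sum_{i\le n}a_i,\qquad S_n=A_nG_n,\qquad Z_n=S_n-A_nP.$$

Any sequence of exact maximizers of $G_nf$ is maximizing for $S_n$.

DEFINITION. A class satisfies the *uniform entropy condition* if $PM^2<\infty$ and

$$J=\int_0^1\sup_Q\sqrt{1+\log\mathcal N\big(u\|M\|_{L^2(Q)},\mathcal F,L^2(Q)\big)}\,du<\infty.$$

Here $\mathcal N$ is the covering number, and $Q$ ranges over the finitely supported probability measures with $QM^2>0$.

Such a class is Glivenko–Cantelli. Vapnik–Chervonenkis subgraph classes with $PM^2<\infty$ are examples [van der Vaart and Wellner (1996), Chapters 2.5 and 2.6]. If $\xi_i$ are independent with laws $Q_i$, then

$$\mathbb E\Big\|\sum_{i\le n}b_i(\delta_{\xi_i}-Q_i)\Big\|\le CJ\Big(\sum_{i\le n}b_i^2\,Q_iM^2\Big)^{1/2} \tag{6}$$

with $C$ universal. This follows from symmetrization, Dudley's entropy bound with $Q$ proportional to $\sum b_i^2\delta_{\xi_i}$, and Jensen's inequality.

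**THEOREM 2.1.** *Let $\mathcal F$ satisfy the uniform entropy condition, and let the weights be as in* (1).

(i) *If $\sum a_i^2<\infty$, then almost surely all maximizing sequences for $S_n$ converge in $L^1(P)$ to one and the same optimum.*

(ii) *If $\sum a_i^2=\infty$ and there is more than one optimum, then almost surely no maximizing sequence for $S_n$ converges in $L^1(P)$.*

PROOF. (i) By (6),

$$\sup_{n>m}\mathbb E\|Z_n-Z_m\|\to0\qquad\text{as }m\to\infty. \tag{7}$$

Since $\|Z_n-Z_m\|$ is a submartingale in $n$, Doob's maximal inequality shows that $Z_n$ converges a.s. in $\|\cdot\|$. Also $\sum2^ka_{2^k}=\infty$, so $\limsup a_{2m}/a_m\ge\frac12$. Theorem 1.1 now applies with $t_n=A_n$.

(ii) Let $f,g$ be distinct optima. Put $\psi=1_{\{f>g\}}-P(f>g)$ and $\lambda(h)=P(h\psi)$. The functional $\lambda$ is continuous on $L^1(P)$, and $\lambda(f)-\lambda(g)=P(f-g)^+>0$.

Let $B_n^2=\sum_{i\le n}a_i^2$, fix an integer $K\ge1$, and take $n$ so large that $Ka_1\le B_n$. Let $\mathbb P'$ make $X_1,\dots,X_n$ independent, with $P$-densities $1+Ka_i\psi/B_n\in[0,2]$. Under $\mathbb P'$, the functional $Z_n/B_n$ has mean $K\lambda$. By (6) and Markov's inequality there is a constant $c>0$, independent of $K$ and $n$, such that the event

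$$\Omega_n=\{\|Z_n/B_n-K\lambda\|\le c\}$$

has $\mathbb P'(\Omega_n)\ge\frac12$. The likelihood ratio has second moment at most $\prod_{i\le n}(1+K^2a_i^2/B_n^2)\le e^{K^2}$. By the Cauchy–Schwarz inequality, $\mathbb P(\Omega_n)\ge e^{-K^2}/4$. Hence

$$\liminf_{n\to\infty}\|Z_n/B_n-K\lambda\|\le c \tag{8}$$

with positive probability. Since $B_n\to\infty$, this is a tail event, so (8) holds a.s.

Let $f_n$ be maximizing, with errors $\tau_n\to0$. Since $Pf_n\le\mu$,

$$Z_n(f_n)\ge Z_n(h)-A_n(\mu-Ph)-\tau_n\qquad\text{for all }h\in\mathcal F.$$

For each of the infinitely many $n$ at which the norm in (8) is at most $2c$, this gives

$$K\lambda(f_n)\ge K\lambda(h)-4c-\frac{A_n(\mu-Ph)+\tau_n}{B_n}.$$

Let $h\to f$ in $L^1(P)$ with $n$ fixed, then let $n\to\infty$, and finally let $K\to\infty$. The result is $\limsup\lambda(f_n)\ge\lambda(f)$. The same argument with $-\psi$ and $g$ gives $\liminf\lambda(f_n)\le\lambda(g)$. So $f_n$ does not converge. □

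Convergence extends to much larger classes and to heavier tails.

**THEOREM 2.2.** *Let $\mathcal F$ be a Glivenko–Cantelli class.*

(i) *The conclusion of Theorem* 2.1(i) *holds for all weights as in* (1) *with $\sum_ka_{2^k}R(2^k)<\infty$. In particular, it holds for $a_i=1/i$ if $R(n)/n=O((\log n)^{-1-\gamma})$ for some $\gamma>0$.*

(ii) *If $t_n\to\infty$ and $t_n\|P_n-P\|\to0$ a.s., the same conclusion holds with $S_n$ replaced by*

$$S_n'=t_nP_n+\sum_{i\le n}i^{-2}\delta_{X_i}.$$

PROOF. (i) Applying (2) on dyadic blocks gives (7), and the proof of Theorem 2.1(i) applies unchanged.

(ii) The series $Z=\sum i^{-2}(\delta_{X_i}-P)$ converges absolutely a.s., because $PM<\infty$. Moreover $\|S_n'-(t_n+\sum_{i\le n}i^{-2})P-Z\|\to0$ a.s. Apply Theorem 1.1. □

By Egorov's theorem, deterministic $t_n$ as in (ii) always exist, though they may depend on $P$ and $\mathcal F$. After normalization, $S_n'$ is within $O(1/t_n)$ of $P_n$ in total variation.

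The following corollary gives convergence of the parameter itself, under a moment assumption like that of Gilat and Hill.

**COROLLARY 2.3.** *Let $(\Theta,\varrho)$ be a compact metric space with $\int_0^1\sqrt{\log\mathcal N(u,\Theta,\varrho)}\,du<\infty$. Let $m_\theta$ be $P$-integrable functions with*

$$|m_\theta(x)-m_{\theta'}(x)|\le L(x)\varrho(\theta,\theta'),\qquad PL^{1+\gamma}<\infty,$$

*where $0<\gamma\le1$. Suppose that $P(m_\theta\ne m_{\theta'})>0$ whenever $\theta\ne\theta'$ both maximize $Pm_\theta$. Take $a_i=i^{-\alpha}$ with $1/(1+\gamma)<\alpha\le1$. Then almost surely every sequence of maximizers $\theta_n$ of $G_nm_\theta$ converges to a maximizer of $Pm_\theta$.*

PROOF. Let $\mathcal F=\{m_\theta-m_{\theta_0}:\theta\in\Theta\}$, which is compact in $L^1(P)$. By Dudley's bound,

$$R(n)\le C\,\mathbb E\Big(\sum_{i\le n}L(X_i)^2\Big)^{1/2}\le C(nPL^{1+\gamma})^{1/(1+\gamma)}.$$

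So Theorem 2.2(i) applies. Every cluster point $\theta$ of $\theta_n$ satisfies $m_\theta-m_{\theta_0}=f_\infty$ $P$-a.e. Hence there is only one cluster point, and it maximizes $Pm_\theta$. □

REMARKS. The corollary covers the Fréchet mean of any law with full support on a compact connected Riemannian manifold. It also covers the set of $k$-means centers of any compactly supported law with a density in Euclidean space.

The price of convergence is a slower rate, since $A_n(G_n-P)\to Z$. For $a_i=i^{-\alpha}$ with $\alpha<1$, the error has order $n^{\alpha-1}$. The exponents $0<1-\alpha<\gamma/(1+\gamma)$ allowed in the corollary are the same as the error exponents in Theorem 2.2 of Gilat and Hill (1992).

A first moment alone is not enough for any procedure. The next example adapts an idea of Dembo and Peres (1994).

EXAMPLE 2.4. Let $\mathcal X=\mathbb R$ and $\mathcal F=\{0,x\}$. Suppose that some rule $f_n=f_n(X_1,\dots,X_n)\in\mathcal F$ converges a.s. to an optimum under every law with finite mean.

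Starting from $P^{(0)}=\delta_1$, construct laws $P^{(k)}$ with means $(-2)^{-k}$ as follows. Choose $n_k>n_{k-1}$ so that under $P^{(k)}$, the function $f_{n_k}$ is the optimum with probability at least $1-2^{-k}$. Put $q_k=2^{-k}/n_k$ and $P^{(k+1)}=(1-q_k)P^{(k)}+q_k\delta_{x_k}$, with $x_k$ chosen to give the required mean.

Since $q_k|x_k|\le2^{1-k}$, these laws converge in total variation to a law $P$ with finite mean. Probabilities of events determined by the first $n_k$ observations differ under $P$ and $P^{(k)}$ by at most $2^{1-k}$. By the Borel–Cantelli lemma, $f_{n_k}$ eventually alternates between $0$ and $x$ under $P$. These are different elements of $L^1(P)$, provided $n_0\ge2$, since then $P(\{1\})>0$. This is a contradiction.

## 3. A distribution-free bound on the number of oscillations

Theorem 2.1 does not say how often the maximizer moves before it settles. This section bounds that number uniformly in $P$, for a randomized version of (1).

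DEFINITION. For a sequence $(y_k)$ in a space with a pseudometric $\rho$, let $N_\eta(y;\rho)$ be the supremum of those $r$ for which there are indices $k_1<l_1\le k_2<l_2\le\cdots\le k_r<l_r$ with $\rho(y_{k_i},y_{l_i})\ge\eta$ for every $i$. For real sequences $\rho$ is omitted.

The first step is deterministic. It concerns approximate subgradients of a decreasing sequence of functions.

**LEMMA 3.1.** *Let $g_0\ge\cdots\ge g_K$ be continuous on $[0,1]$, with $g_0-g_K\le V$. Let $y_k:[0,1]\to[-B,B]$ be measurable, and suppose that for some $\tau_k\ge0$ with sum at most $\tau$,*

$$g_k(u)\ge g_k(s)+y_k(s)(u-s)-\tau_k\qquad\text{for all }s,u\in[0,1]. \tag{9}$$

*Then*

$$\int_0^1N_\eta(y(s))\,ds\le\frac{32B(V+4\tau)}{\eta^2}.$$

PROOF. A jump of size at least $\eta$ crosses one of the at most $4B/\eta$ intervals $[j\eta/2,(j+1)\eta/2]$, $j\in\mathbb Z$, contained in $[-B,B]$. Fix one of them, and let $U(s)$ be the number of times $y(s)$ crosses it in either direction. After subtracting the same linear function from every $g_k$, the interval may be taken to be $[-h,h]$, with $h=\eta/4$. It suffices to show that $\int U\le(2V+8\tau)/h$.

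Let $x_0$ minimize $g_0$, and let $x_k$ minimize $g_k(u)+\frac h2|u-x_{k-1}|$. Then

$$\tfrac h2|x_k-x_{k-1}|\le g_{k-1}(x_{k-1})-g_k(x_k).$$

Since $g_0(x_0)-g_K(x_K)\le V$, it follows that $\sum|x_k-x_{k-1}|\le2V/h$.

The triangle inequality gives $g_k(x_k)\le g_k(s)+\frac h2|s-x_k|$ for every $s$. Combine this with (9) at $u=x_k$, and put $r_k=2\tau_k/h$. Then

$$y_k(s)\ge h\ \Rightarrow\ s\ge x_k-r_k,\qquad\qquad y_k(s)\le-h\ \Rightarrow\ s\le x_k+r_k. \tag{10}$$

Let $J_k$ be the smallest interval containing $x_{k-1}\pm r_{k-1}$ and $x_k\pm r_k$. Suppose $y(s)$ crosses $[-h,h]$ between times $k<l$. The union $J_{k+1}\cup\cdots\cup J_l$ is an interval, and by (10) it contains $s$. Hence $U\le\sum_k1_{J_k}$, and

$$\int U\le\sum_k|x_k-x_{k-1}|+4\sum_kr_k\le\frac{2V+8\tau}h.\qquad\square$$

A rotation argument, like the Maurey–Pisier proof of Gaussian concentration [Pisier (1986)], turns the lemma into an inequality that does not involve the dimension.

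**PROPOSITION 3.2.** *Let $b:T\to\mathbb R^m$ be bounded, and let $c_0\ge c_1\ge\cdots$ be real functions on $T$, bounded above, with $\sup c_0-\sup c_k\le V$ for all $k$. Let $\phi_1,\dots,\phi_m$ be independent uniform angles. Suppose that $t_k=t_k(\phi)$ maximizes*

$$\sum_ib_i(t)\cos\phi_i+c_k(t)$$

*to within $\tau_k$, where $\sum\tau_k\le\tau$ and each $b(t_k)$ is measurable. Put*

$$\rho_\phi(t,t')^2=\sum_i(b_i(t)-b_i(t'))^2\sin^2\phi_i,\qquad w^2=\mathbb E\sup_t\Big|\sum_i\varepsilon_ib_i(t)\Big|^2.$$

*Then $\mathbb EN_\eta(t;\rho_\phi)\le Cw(w+V+\tau)/\eta^2$, with $C$ universal.*

PROOF. By monotone convergence, it is enough to consider $k\le K$. For $s\in[0,1]$ let

$$z_t(s)=\sum_ib_i(t)\cos(\phi_i+s\varepsilon_i)=p_t\cos s+q_t\sin s,$$

where $p_t=\sum b_i(t)\cos\phi_i$ and $q_t=-\sum b_i(t)\varepsilon_i\sin\phi_i$. Put $L=\sup|p_t|+\sup|q_t|$. Then $|z_t|$, $|z_t'|$ and $|z_t''|$ are at most $L$, and $\mathbb EL^2\le4w^2$ by contraction. Define

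$$g_k(s)=\sup_t\{z_t(s)+c_k(t)\}+\tfrac12Ls^2,\qquad y_k(s)=z_t'(s)\big|_{t=t_k(\phi+s\varepsilon)}+Ls.$$

Each function $z_t(s)+\frac12Ls^2$ is convex, so (9) holds. Also $|y_k|\le2L$ and $g_0-g_K\le V+2L$. By Lemma 3.1,

$$\int_0^1\mathbb EN_{\eta/2}(y(s))\,ds\le Cw(w+V+\tau)/\eta^2. \tag{11}$$

Fix $s$. The vector $\psi=\phi+s\varepsilon$, taken modulo $2\pi$, has the law of $\phi$ and is independent of $\varepsilon$. Moreover,

$$y_k(s)-y_l(s)=-\sum_i\varepsilon_i\big(b_i(t_k(\psi))-b_i(t_l(\psi))\big)\sin\psi_i.$$

Given $\psi$, this is a Rademacher sum with standard deviation $\rho_\psi(t_k(\psi),t_l(\psi))$. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$. Apply this to each pair of indices in a family attaining $N_\eta(t(\psi);\rho_\psi)$. It follows that

$$\mathbb EN_{\eta/2}(y(s))\ge\tfrac3{16}\mathbb EN_\eta(t;\rho_\phi),$$

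and (11) completes the proof. □

Now let $\phi_1,\phi_2,\dots$ be independent uniform angles, independent of the data. Fix $\alpha\in(\frac12,1)$, put $a_i=i^{-\alpha}$, and let

$$\tilde S_k=\sum_{i<2^k}a_i(1+\cos\phi_i)\,\delta_{X_i},\qquad k\ge1.$$

These weights are nonnegative and involve neither $P$ nor $\mathcal F$. Let $f_k\in\mathcal F$ maximize $\tilde S_k$ to within $2^{-k}$, with $f_k(x)$ jointly measurable in $x$, the data and the angles.

**THEOREM 3.3.** *Suppose that $|f|\le1$ for all $f\in\mathcal F$, and that $R(n)\le\sqrt{dn}$ for all $n$, where $d\ge1$. Then, with $C$ depending only on $\alpha$:*

(i) $\mathbb E(\mu-Pf_k)\le C(d/2^k)^{1-\alpha}$ *for every $k$;*

(ii) $\mathbb EN_\eta\big((f_k)_{k\ge1};\|\cdot\|_2\big)\le Cd\,\eta^{-4\alpha}$ *for every $0<\eta\le2$.*

For indicators of a class of sets with Vapnik–Chervonenkis dimension $v\ge1$, the hypothesis holds for every $P$, with $d$ a universal multiple of $v$.

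PROOF. Two bounded-difference inequalities will be used [Boucheron, Lugosi and Massart (2013)]. Suppose a function $Y$ of $n$ independent variables changes by at most $c$ when any one variable is changed. Then $\operatorname{Var}Y\le nc^2$ and $\mathbb P(Y>\mathbb EY+x)\le\exp(-2x^2/(nc^2))$.

For $j\ge0$, let $I_j=\{i:2^j\le i<2^{j+1}\}$ and $\sigma_j=2^{j(1/2-\alpha)}$. Put

$$U_j=\sum_{i\in I_j}a_i\big((1+\cos\phi_i)\delta_{X_i}-P\big),\qquad D=\sum_j\|U_j\|,\qquad T_k=\sum_{i<2^k}a_i,$$

so that $\tilde S_k=T_kP+\sum_{j<k}U_j$. Symmetrization and contraction give

$$\mathbb E\|U_j\|\le4\cdot2^{-j\alpha}\min\big(2^j,\sqrt{d2^j}\big),$$

and bounded differences give $\operatorname{Var}\|U_j\|\le16\sigma_j^2$. By Minkowski's inequality,

$$(\mathbb ED^2)^{1/2}\le Cd^{1-\alpha}. \tag{12}$$

(i) This follows from (12), since $T_k(\mu-Pf_k)\le2D+1$ and $T_k\ge2^{k(1-\alpha)-1}$.

(ii) The first task is to find a block $I_j$ whose observations detect all differences of size $\eta$. Let

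$$H_j=\sup_{f,g\in\mathcal F}\Big|2^{-j}\sum_{i\in I_j}(f-g)^2(X_i)\sin^2\phi_i-\tfrac12\|f-g\|_2^2\Big|.$$

The maps $u\mapsto u^2\sin^2\phi_i$ vanish at 0 and are 4-Lipschitz on $[-2,2]$. Composing with such maps multiplies a Rademacher average by at most 8 [Ledoux and Talagrand (1991), Theorem 4.12]. With symmetrization, this gives $\mathbb EH_j\le32\sqrt{d2^{-j}}$.

Let $j_0$ be the least integer with $2^{j_0}\ge2^{16}d\eta^{-4}$. For $j\ge j_0$ we have $\mathbb EH_j\le\eta^2/8$, so

$$\mathbb P(H_j>\eta^2/4)\le\exp(-2^j\eta^4/512).$$

Let $\nu$ be the first $j\ge j_0$ with $H_j\le\eta^2/4$. The event $\{\nu\ge j\}$ is determined by the blocks before $I_j$, and

$$\mathbb P(\nu\ge j)\le16^{j_0-j}\qquad(j\ge j_0). \tag{13}$$

Fix $j\ge j_0$. Let $\mathcal G$ be the $\sigma$-field generated by all the data and by the angles outside $I_j$. Put $\bar U_j=\sum_{i\in I_j}a_i(\delta_{X_i}-P)$, so that $\|\bar U_j\|\le\mathbb E(\|U_j\|\mid\mathcal G)$. For $k>j$ define the $\mathcal G$-measurable functions

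$$c_k(f)=T_k(Pf-\mu)+\bar U_j(f)+\sum_{l<k,\ l\ne j}U_l(f)-\sum_{j<l<k}\|U_l\|.$$

Up to a term that does not depend on $f$,

$$\tilde S_k(f)=\sum_{i\in I_j}a_if(X_i)\cos\phi_i+c_k(f).$$

Furthermore $|\sup c_k|\le2\mathbb E(D\mid\mathcal G)$, and

$$c_{k+1}(f)-c_k(f)=(T_{k+1}-T_k)(Pf-\mu)+U_k(f)-\|U_k\|\le0.$$

So, conditionally on $\mathcal G$, Proposition 3.2 applies to $(f_k)_{k>j}$ with $b_i(f)=a_if(X_i)$, $V=4\mathbb E(D\mid\mathcal G)$ and $\tau=1$. By contraction, bounded differences and $2^j\ge d$, the corresponding $w$ satisfies

$$(\mathbb Ew^2)^{1/2}\le C\sigma_j\sqrt d\le Cd^{1-\alpha}. \tag{14}$$

On $\{\nu=j\}$, the inequality $\|f-g\|_2\ge\eta$ implies

$$\rho_\phi(f,g)^2\ge2^{-2(j+1)\alpha}\,2^j\eta^2/4\ge(\sigma_j\eta/4)^2.$$

Write $N$ for the number of oscillations in (ii). At most $j$ of them begin at an index $k\le j$. Since $\{\nu\ge j\}\in\mathcal G$, Proposition 3.2 gives

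$$\mathbb E\big(N1_{\{\nu=j\}}\big)\le j\,\mathbb P(\nu\ge j)+\frac C{\sigma_j^2\eta^2}\,\mathbb E\big(1_{\{\nu\ge j\}}\,w(w+V+1)\big).$$

The variable $w$ depends only on the block $I_j$, so it is independent of $\{\nu\ge j\}$. By the Cauchy–Schwarz inequality and (12)–(14),

$$\mathbb E\big(N1_{\{\nu=j\}}\big)\le j\,16^{j_0-j}+C\,4^{j_0-j}\,\frac{d^{3/2-\alpha}}{\sigma_j\eta^2}.$$

Finally, $1/\sigma_j\le C2^{(j-j_0)/2}(d\eta^{-4})^{\alpha-1/2}$. Summing over $j\ge j_0$ yields

$$\mathbb EN\le Cj_0+Cd\eta^{-4\alpha}\le Cd\eta^{-4\alpha}.\qquad\square$$

REMARKS. Using a single random perturbation to keep the leader from changing often is a familiar idea in online learning [Kalai and Vempala (2005)]. Block, Dagan, Golowich and Rakhlin (2022) use Gaussian perturbations supported on sample points for general function classes. Proposition 3.2 controls oscillations between arbitrary data-dependent times, over an infinite horizon.

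No optimality is claimed for the exponent of $\eta$ in (ii). The dependence on $d$ cannot be improved by any consistent rule with values in $\mathcal F$, as the following example shows.

EXAMPLE 3.4. Let $d$ be a positive integer, and let $\mathcal F$ consist of the $2^d$ coordinate functions on $\mathcal X=\{-1,1\}^{2^d}$. Then $R(n)\le\sqrt{3dn}$ for every $P$. Let $f_k\in\mathcal F$ be any rule, possibly randomized, that uses the first $2^k$ observations and satisfies $Pf_k\to\mu$ in probability for every $P$. Then $\mathbb EN_1((f_k);\|\cdot\|_2)\ge d/4$ for some $P$.

To see this, construct product laws $P^{(0)},\dots,P^{(d)}$ with coordinate means in $[0,\frac12)$, whose sets of optima $\mathcal B_r$ have $2^{d-r}$ elements. Let $P^{(0)}$ be uniform. Given $P^{(r)}$, choose $k_r>k_{r-1}$ so that $f_{k_r}\in\mathcal B_r$ with probability at least $7/8$. If $r<d$, let $\mathcal B_{r+1}$ be a half of $\mathcal B_r$ that contains $f_{k_r}$ with probability at most $1/2$. Obtain $P^{(r+1)}$ by raising the means on $\mathcal B_{r+1}$ equally, and so slightly that probabilities involving the first $2^{k_r}$ observations change by at most $1/(16d)$.

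Under $P^{(d)}$, the set $\mathcal B_{r+1}$ contains $f_{k_{r+1}}$ with probability at least $13/16$, and contains $f_{k_r}$ with probability at most $9/16$. So these two functions differ with probability at least $1/4$. Distinct coordinates are at $L^2$-distance more than 1, and summing over $r<d$ proves the claim.

## 4. Symmetric empirical distributions

Both the classical empirical distribution and that of Gilat and Hill are symmetric functions of the observations. Symmetry is incompatible with the conclusion of Theorem 2.1(i).

**THEOREM 4.1.** *Let $\mathcal X=\{1,2,3\}$. For each $n$, let $\hat G_n$ be a probability measure on $\mathcal X$ that is a symmetric function of $X_1,\dots,X_n$, and suppose that $\hat G_n\to P$ a.s. for every $P$. Then for all but countably many $P$ of full support, there is a compact class $\mathcal F\subset\mathbb R^3$ for which, almost surely, no sequence of maximizers of $\hat G_nf$ converges.*

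Every such class satisfies the uniform entropy condition with a constant envelope, so Theorem 2.1(i) applies to it.

PROOF. Each $\hat G_n$ takes finitely many values. Let $P$ have full support and differ from all of these values. Put

$$v_n=\big(\hat G_n(\{1\})-P(\{1\}),\ \hat G_n(\{2\})-P(\{2\})\big).$$

Then $v_n\ne0$ and $v_n\to0$ a.s. Functions $f$ on $\mathcal X$ correspond linearly and bijectively to affine functions on $\mathbb R^2$, in such a way that $\hat G_nf$ is the value at $v_n$.

First consider the class of linear functions $\langle q,\cdot\rangle$ with $|q|=1$. Its maximizer is given by $q=v_n/|v_n|$. By the Hewitt–Savage law, this sequence either diverges a.s., in which case the proof is complete, or converges a.s. to a constant. In the second case, rotate coordinates so that the constant is $(1,0)$, and write $v_n=(x_n,y_n)$. Almost surely, $x_n>0$ eventually, $x_n\to0$ and $y_n/x_n\to0$.

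Let $p_k=4^{-k}$. Choose successively $n_k>n_{k-1}$, then $l_k\in(0,1)$, and put $c_k=p_kl_k/4$. The choices can be made so that, with probability at least $1-2^{-k}$,

$$l_k\le x_{n_k}<\tfrac12\min_{j<k}c_j,\qquad|y_{n_k}|\le p_kx_{n_k}/8. \tag{15}$$

(For $k=1$ the upper bound on $x_{n_k}$ is void.) Let $\mathcal F$ consist of the affine functions

$$h_k(x,y)=p_kx-c_k+(-1)^ky,\qquad k\ge1,$$

together with their two limit points $y$ and $-y$. This class is compact.

Suppose that (15) holds, and evaluate at $(x,y)=v_{n_k}$. Then $h_k\ge5p_kx/8$. The functions $\pm y$ and the $h_j$ with $j>k$ are at most $3p_kx/8$. For $j<k$, $h_j\le2x-c_j<0$. So $h_k$ is the unique maximizer at time $n_k$.

By the Borel–Cantelli lemma, this is almost surely the case for all large $k$. Since $h_{2k}\to y$ and $h_{2k+1}\to-y$, no sequence of maximizers converges. □
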